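# Cascading Non-Stationary Bandits with Raw Click-Through Rates: The Price of Ignoring Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking systems often score an item by its clicks per impression, although an impression low in a list may never be seen. We ask how many clicks this costs an online learner in the non-stationary cascade model. We take the discounted UCB ranker of Li and de Rijke and let it count impressions instead of examinations. For generic attraction probabilities, we show that sorting by the resulting index collects at least a fraction $\rho_K$ of the optimal number of clicks, up to an additive $O(\sqrt{n\Upsilon}\ln^2 n)$ over $n$ steps with $\Upsilon$ breakpoints. Here $K$ is the list length, $\rho_2=8/9$, $\rho_3\approx0.850$, and $\rho_K$ decreases to $0.7701\ldots$. We also show that $\rho_K$ is exact for every $K$, already with a constant number of breakpoints. Finally, displaying the selected items in random order removes the loss: the same uncorrected statistics then give $O(\sqrt{n\Upsilon}\ln n)$ regret.

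## 1 Introduction

Online learning to rank improves a ranked list from the clicks that the list receives. Clicks are subject to position bias. In the cascade model (CM) [Craswell et al., 2008], the user leaves after the first click, so the items below it are displayed but not examined. Cascading bandit algorithms account for this by dividing an item's clicks by its number of *examinations* [Kveton et al., 2015]. The ordinary click-through rate (CTR) divides by its number of *impressions*.

Both counts occur in the work of Li and de Rijke [2019], who extend cascading bandits to abruptly changing environments. Their text and the pseudocode of CascadeDUCB count examinations, which is clearly what they intend. The discounted count in the proof of their Theorem 1, and the window count in their pseudocode, sum $\mathbb 1\{a\in\mathcal R_s\}$ and so count impressions. They also leave the order of the selected items open, because it does not change the reward. What does the algorithm learn if it really counts impressions?

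The usual analysis does not apply. An item's CTR depends on the items above it, and those items are determined by the CTRs. The upper confidence bound (UCB) need not exceed the attraction probability. Discounting does not remove the bias either, since every new observation is biased by the current list. It is not evident that the list settles at all, or that it keeps a constant fraction of the clicks as $K$ grows.

We make four contributions. (1) We prove that, when items are sorted by the impression-based UCB, the displayed list is a fixed point of CTR ranking in all but $\tilde O(\sqrt{n\Upsilon})$ steps. (2) We prove that every such list earns at least a fraction $\rho_K>0.77$ of the optimal reward. (3) We construct environments in which the algorithm earns no more than this fraction, up to an arbitrarily small error. (4) We prove that shuffling the selected items restores the regret rate that Li and de Rijke obtain for CascadeDUCB.

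## 2 Background

The items are $[L]=\{1,\dots,L\}$. A list $\mathcal R=(\mathcal R(1),\dots,\mathcal R(K))$ consists of $K$ distinct items, where $2\le K<L$.

### 2.1 Cascade Model

Each item $a$ attracts the user independently with probability $\alpha(a)$. The user clicks the highest attractive item in the list, if there is one. The probability of a click at position $k$ and the expected reward are

$$c_k=\alpha(\mathcal R(k))\prod_{i<k}\big(1-\alpha(\mathcal R(i))\big),\qquad r(\mathcal R,\alpha)=\sum_{k=1}^K c_k=1-\prod_{a\in\mathcal R}(1-\alpha(a)).$$

The optimal reward $r^*(\alpha)$ is attained by the $K$ most attractive items, in any order.

### 2.2 Cascading Non-Stationary Bandits

At step $t\in[n]$, the learner displays a list $\mathcal R_t$ and observes the click indicators $C_t(a)$. The attraction vectors $\alpha_1,\dots,\alpha_n$ are fixed in advance and unknown. They change at $\Upsilon$ *breakpoints*, which divide time into *epochs*. For $\rho\le1$, the *$\rho$-regret* is

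$$R_\rho(n)=\rho\sum_{t=1}^n r^*(\alpha_t)-\mathbb E\sum_{t=1}^n r(\mathcal R_t,\alpha_t).$$

The ordinary regret is $R_1(n)$.

## 3 Ranking by Raw Click-Through Rates

### 3.1 Problem Setup

We call a list $\mathcal R$ *stable* for $\alpha$ if

- **(S1)** $c_1\ge c_2\ge\dots\ge c_K$, and
- **(S2)** $\alpha(a)\le\alpha(\mathcal R(K))$ for every $a\notin\mathcal R$.

Thus the list is sorted by the CTRs that it generates, and no other item would do better in the last position.

A stable list need not be optimal. Let $K=2$ and $\alpha=(0.34,\,0.5,\,0.499)$. The list $(1,2)$ has CTRs $0.34$ and $0.33$, so it is stable and earns $0.67$. The list $(2,3)$ earns $0.7495$.

Our bounds are gap-dependent, and all four theorems use the following assumption.

**Assumption 1.** There is a $\Delta>0$ such that, for all $t$ and all $a\ne b$,

$$\alpha_t(a)\in[\Delta,1-\Delta],\qquad|\alpha_t(a)-\alpha_t(b)|\ge\Delta,\qquad|\alpha_t(a)-(1-\alpha_t(a))\alpha_t(b)|\ge\Delta .$$

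The last condition excludes ties between the CTRs of adjacent positions. Lebesgue-almost every finite collection of attraction vectors satisfies the assumption for some $\Delta$.

### 3.2 Algorithms

Fix $\epsilon\ge1/2$ and an integer $\tau\ge2$, and let $\gamma=1-1/\tau$. The discounted numbers of impressions and clicks are

$$N_t(a)=\sum_{s<t}\gamma^{t-1-s}\mathbb 1\{a\in\mathcal R_s\},\qquad X_t(a)=\sum_{s<t}\gamma^{t-1-s}C_s(a).$$

We insert them into the index of CascadeDUCB:

$$U_t(a)=\frac{X_t(a)}{N_t(a)}+w_t(a),\qquad w_t(a)=\sqrt{\frac{\beta_t}{N_t(a)}},\qquad\beta_t=4\epsilon\ln\frac{1-\gamma^t}{1-\gamma}.$$

An item that has never been displayed has $U_t(a)=w_t(a)=\infty$.

> **Algorithm 1.** For $t=1,\dots,n$:
>
> 1. Select the $K$ items with the largest $U_t$, breaking ties by item number.
> 2. Display them in decreasing order of $U_t$ (**SortedCTR**), or in uniformly random order (**ShuffledCTR**).
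> 3. Observe the click and update $N$ and $X$.

Neither algorithm records at which position an impression occurred.

## 4 Analysis

We first give the upper bounds, then a matching lower bound for SortedCTR, and then discuss the results. Constants in $O(\cdot)$ depend only on $L$, $\Delta$ and $\epsilon$.

### 4.1 Regret Upper Bound

**Theorem 1.** *The expected number of steps $t\le n$ at which the list of SortedCTR is not stable for $\alpha_t$ is*

$$O\Big(\big((\Upsilon+1)\tau+n/\tau\big)\ln^2\tau\Big).\tag{1}$$

The complete proof is in Appendix A.2. It has four steps.

*Step 1.* Suppose that the first $k-1$ positions are almost always occupied by the same items. Then the index at position $k$ is almost nondecreasing. It increases unless it equals the CTR of the item in that position.

*Step 2.* Consequently the positions settle one after another, up to a small constant fraction of the steps.

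*Step 3.* Applying Step 1 again at smaller scales reduces the exceptions to $O(\ln\tau)$ in every $\tau$ steps.

*Step 4.* A list that stays settled for long is stable.

We next bound the loss of a stable list. Define

$$\rho_K=\inf_{y>0}\frac{y/(1+y)}{1-(1+y/K)^{-K}}.\tag{2}$$

Since $(1+y/K)^K$ increases to $e^y$, the sequence $\rho_K$ is nonincreasing. We have $\rho_1=1$, $\rho_2=8/9$ and $\rho_3\approx0.850$. Its limit is

$$\frac{1+y+y^2}{(1+y)^2}=0.7701\ldots,\qquad\text{where }y=1.793\ldots\text{ solves }e^y=1+y+y^2 .$$

**Theorem 2.** *Every stable list satisfies $r(\mathcal R,\alpha)\ge\rho_K\,r^*(\alpha)$. Hence the $\rho_K$-regret of SortedCTR is bounded by (1).*

*Moreover, let $\alpha_{(k)}$ denote the $k$-th largest attraction probability. If $1/\alpha_{(K+1)}-1/\alpha_{(K)}>1$ in every epoch, then the ordinary regret of SortedCTR is bounded by (1).*

*Proof.* Condition (S1) is equivalent to

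$$\frac1{\alpha(\mathcal R(k))}\le\frac1{\alpha(\mathcal R(k+1))}+1\qquad\text{for all }k<K.\tag{3}$$

Let $p=\alpha(\mathcal R(K))$ and $G=\{a:\alpha(a)>p\}$. By (S2), $G\subset\mathcal R$. Put $Q=\prod_{a\in G}(1-\alpha(a))$, $m=K-|G|\ge1$ and $y=mp/(1-p)$. Then

$$1-r^*(\alpha)\ge Q(1-p)^m=Q(1+y/m)^{-m}.$$

Name the items of $\mathcal R\setminus G$ from the bottom up as $a_0,\dots,a_{m-1}$. For $i\ge1$, the item directly below $a_i$ is either $a_{i-1}$ or a member of $G$. By (3) and induction, $1/\alpha(a_i)\le1/p+i$. Therefore

$$1-r(\mathcal R,\alpha)\le Q\prod_{i=0}^{m-1}\frac{1/p+i-1}{1/p+i}=\frac{Q}{1+y}.$$

It follows that

$$r(\mathcal R,\alpha)\ge1-Q+Q\rho_m\big(1-(1+y/m)^{-m}\big)\ge\rho_m r^*(\alpha)\ge\rho_Kr^*(\alpha).$$

Only unstable lists contribute positively to the $\rho_K$-regret, so Theorem 1 gives the first bound.

Now suppose that a stable list is suboptimal. It omits one of the $K$ most attractive items, so by (S2) its last item is also one of them. Its lowest suboptimal item is therefore directly above an optimal item. Then (3) gives $1/\alpha_{(K+1)}\le1/\alpha_{(K)}+1$. Under the stated condition, every stable list is thus optimal. ∎

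**Theorem 3.** *The regret of ShuffledCTR satisfies*

$$R_1(n)=O\Big(\big((\Upsilon+1)\tau+n/\tau\big)\ln\tau\Big).$$

The proof is in Appendix A.3. Shuffling does not make the estimates unbiased, because an item's CTR still depends on which other items are displayed. The proof instead eliminates the suboptimal items one at a time, starting with the least attractive.

For $\Upsilon\ge1$, the tuning of Li and de Rijke is $\tau\approx4\sqrt{n/\Upsilon}$. It turns (1) into $O(\sqrt{n\Upsilon}\ln^2n)$ and the bound of Theorem 3 into $O(\sqrt{n\Upsilon}\ln n)$.

### 4.2 Regret Lower Bound

A poor stable list does not by itself trap the algorithm, since an item with a large confidence bonus can jump over the items above it. We therefore reach the list through small changes that keep all bonuses small.

**Theorem 4.** *Let $L\ge2K-1$, $\rho_K<\rho\le1$ and $\tau=\Theta(\sqrt n)$. There are $\Delta$ and $\Upsilon$, independent of $n$, such that for every large $n$ some environment with $\Upsilon$ breakpoints satisfies Assumption 1 and gives SortedCTR the regret $R_\rho(n)=\Omega(n)$.*

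*Proof.* Choose $y$ for which the ratio in (2) is less than $\rho$, and put $\bar x=y/(K(1+y))$. Let $g>0$ be a small constant and $\delta=g/2000$. For $x\in[0,\bar x]$, define target rates and attraction probabilities by

$$\mu_x(a)=x+g\max(K-a,0),\qquad\alpha^x(a)=\frac{\mu_x(a)}{1-\sum_{i<\min(a,K)}\mu_x(i)}.$$

Call $(1,\dots,K-1,a)$ with $a\ge K$ a *trap list*. Under $\alpha^x$, each item $a$ of a trap list is clicked with probability $\mu_x(a)$. For $x=0$, all attraction probabilities are $O(g)$, so an item $a$ in *any* list is clicked with probability $\mu_0(a)+O(g^2)$.

The environment raises $x$ from $0$ to $\bar x$ in $\Upsilon=\lceil\bar x/\delta\rceil$ equal increments. Every epoch but the last has length $3T$, where $T=\lceil\tau\ln\tau\rceil$. We perturb the finitely many attraction vectors so that Assumption 1 holds. For small $g$ and small perturbations, the click probabilities of displayed items are within $\delta$ of their targets. This holds for every list in the first epoch, and for trap lists afterwards.

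By Lemma 2 in Appendix A.1, the events $E_t$ hold for all $\tau\le t\le n$ with probability $1-o(1)$. We show by induction that $\mathcal R_t$ is then a trap list for all $t\ge2\tau$.

Assume that this holds before step $t$. Fix $s\in[t-\tau,t]$, and let $x$ be the parameter at step $s$. In the preceding $T$ steps, every displayed item had click probability within $2\delta$ of $\mu_x$. Lemma 2 gives

$$\mu_x(a)-2\delta+w_s(a)/20\le U_s(a)\le\mu_x(a)+2\delta+2w_s(a).\tag{4}$$

Suppose that $w_s(a)\ge120\delta$ for some $a$. Then $U_s(a)\ge x+4\delta$. If $a$ is not displayed, some displayed item $b\ge K$ has $U_s(b)\ge x+4\delta$, and (4) gives $w_s(b)\ge\delta$. In either case, an item with $N_s\le\beta_s/\delta^2$ is displayed. By (F1) in Appendix A.1, this happens at only $O(\ln\tau)$ of the steps in $[t-\tau,t)$.

Hence at some step $s\in[t-\tau,t)$ all bonuses are below $120\delta$. Since $N_t\ge N_s/4$ and $\beta_t\le2\beta_s$, all bonuses at step $t$ are below $360\delta$. By (4), every index at step $t$ is within $722\delta<g/2$ of its target. So $\mathcal R_t$ is a trap list.

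The last epoch has length $n-o(n)$. There, a trap list earns $y/(1+y)+O(g)$. At least $K$ items have attraction probability $y/(K+y)+O(g)$, so the optimal reward is at least $1-(1+y/K)^{-K}-O(g)$. For small $g$, the ratio is less than $\rho$. ∎

### 4.3 Discussion

Theorems 2 and 4 identify $\rho_K$ as the exact worst-case fraction of clicks kept by SortedCTR. Ignoring position bias costs at most about 15% with three positions, and less than 23% with any number. The order of the selected items has no effect on the reward of a single step, yet it decides between linear regret and $\tilde O(\sqrt n)$ regret. In Theorem 4 the environment stops changing after $O(\sqrt n\ln n)$ steps, and the loss persists long after the old data has been discounted away.

The constant guarantee depends on the CM. Suppose instead that two positions are examined with fixed probabilities $1$ and $\chi$, and that $\alpha=(\chi/2,1/2,1/2)$. The list $(1,2)$ satisfies the analogues of (S1) and (S2). It earns the fraction $2\chi/(1+\chi)$ of the optimum, which tends to $0$ with $\chi$.

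The additive constants in Theorems 1–3 grow at least exponentially with $L$, so these are asymptotic guarantees. The fraction $\rho_K$ depends on neither $L$ nor $\Delta$. We report no experiments.

## 5 Related Work

Cascading bandits are due to Kveton et al. [2015], and Vial et al. [2022] determine their minimax regret up to logarithmic factors. In changing environments, Li and de Rijke [2019] adapt the discounted and sliding-window policies analyzed by Garivier and Moulines [2011]. Wang et al. [2019] improve the dependence on $L$ through change detection. These guarantees rely on estimating attraction from examined items. Our Appendix A.1 uses versions of the counting and concentration arguments of Garivier and Moulines.

Position bias is usually corrected, for example by propensity weighting [Joachims et al., 2017]. That uncorrected clicks can reinforce a ranking is well known [Germano et al., 2019; Morik et al., 2020], and Demsyn-Jones [2024] compares raw and corrected CTRs experimentally. These are the closest works in motivation. We know of no earlier convergence rate or exact approximation ratio for CTR ranking in the CM. Comparing the worst fixed point with the optimum follows the price of anarchy [Koutsoupias and Papadimitriou, 1999].

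Randomizing positions goes back at least to Radlinski and Joachims [2006]. BatchRank [Zoghi et al., 2017] and TopRank [Lattimore et al., 2018] shuffle items within blocks and compare items of the same block. Both rely on examination being lowest in the optimal list, a property that we also use for Theorem 3. ShuffledCTR has no blocks and compares CTRs that were collected in different lists.

Other failures of index policies come from too little optimism [Banihashem et al., 2023] or from outdated estimates [Mendelson and Tadmor, 2025]. In Theorem 4, by contrast, every index stays close to the current CTR of its item.

## 6 Conclusion

We have determined what a discounted UCB ranker loses in the non-stationary CM by counting impressions. With sorted lists it keeps exactly the fraction $\rho_K$ of the optimal clicks in the worst case. With shuffled lists it asymptotically loses nothing. Two questions remain open. The first is whether Theorem 1 holds for a sliding window, where expiring clicks can lower the index of an item that is not displayed. The second is whether Assumption 1 can be removed and the constants made polynomial.

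## A Proofs

### A.1 Preliminaries

We assume that $\tau$ exceeds a constant depending on $L$, $\Delta$ and $\epsilon$. Otherwise Theorems 1 and 3 are trivial. Put

$$\kappa=\Delta^K,\qquad\beta=4\epsilon\ln\tau,\qquad T=\lceil\tau\ln\tau\rceil .$$

We have $1/4\le\gamma^\tau\le1/e$, $\gamma^T\tau\le1$ and $N_t(a)\le\tau$. The sequence $\beta_t$ is nondecreasing, and $2\ln(\tau/2)\le\beta_t\le\beta$ for $t\ge\tau$.

Let $q_t(a)$ be the probability that $a$ is clicked at step $t$, given the history before that step, and let $\xi_t(a)=C_t(a)-q_t(a)$. A set of steps is *$m$-sparse* if any $\tau$ consecutive steps contain at most $m$ of its elements. We use two deterministic facts.

**(F1)** The steps at which a given item is displayed with $N_t(a)\le M$ form a $(4M+1)$-sparse set. Indeed, at the $j$-th such step among $\tau$ consecutive steps, $N_t(a)\ge(j-1)/4$.

**(F2)** If $N_t(a)>0$, then

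$$U_{t+1}(a)\ge U_t(a)+\mathbb 1\{a\in\mathcal R_t\}\frac{C_t(a)-U_t(a)}{N_{t+1}(a)}.$$

This follows from $N_{t+1}U_{t+1}=\gamma X_t+C_t+\sqrt{\beta_{t+1}N_{t+1}}\ge\gamma N_tU_t+C_t$ and $\gamma N_t=N_{t+1}-\mathbb 1\{a\in\mathcal R_t\}$.

**Lemma 1.** *Fix an item $a$, steps $t_0\le t$, and $\lambda,z>0$. Given the history before $t_0$, with probability at least $1-2e^{-z}$,*

$$\max_{t_0\le u\le t}\Big|\sum_{s=t_0}^{u-1}\gamma^{t-1-s}\xi_s(a)\Big|\le\frac{\lambda N_t(a)}8+\frac z\lambda .$$

*Proof.* The displayed set is determined by the history. By Hoeffding's lemma,

$$\exp\Big(\pm\lambda\sum_{s=t_0}^{u-1}\gamma^{t-1-s}\xi_s(a)-\frac{\lambda^2}8\sum_{s=t_0}^{u-1}\gamma^{2(t-1-s)}\mathbb 1\{a\in\mathcal R_s\}\Big)$$

is a supermartingale in $u$. The second sum is at most $N_t(a)$. Apply the maximal inequality for nonnegative supermartingales. ∎

**Lemma 2.** *For every $t\ge\tau$ there is an event $E_t$ of probability $1-O(\tau^{-3}\ln\tau)$ on which the following holds for every item $a$ with $N_t(a)>0$. Let $q^-\le1$, $q^+\ge0$ and $m\ge0$. Suppose that $q_s(a)\in[q^-,q^+]$ whenever $a$ is displayed in $[t-T,t)$, except on an $m$-sparse set of steps. Then*

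$$q^--\frac{2m}{N_t(a)}+\frac{w_t(a)}{20}\le U_t(a)\le q^++\frac{2m}{N_t(a)}+2w_t(a).$$

*Proof.* Let $E_t$ be the event that $|\sum_{s<t}\gamma^{t-1-s}\xi_s(a)|\le1.3\sqrt{N_t(a)\ln\tau}$ for all $a$. Write $N=N_t(a)$. The inequality is automatic if $N\le\ln\tau$.

Otherwise, one of $O(\ln\tau)$ fixed powers of two is within a factor $\sqrt2$ of $\sqrt{24\ln\tau/N}$. With this $\lambda$ and $z=3\ln\tau$, the bound in Lemma 1 is at most $\frac{3\sqrt3}4\sqrt{N\ln\tau}<1.3\sqrt{N\ln\tau}$. A union bound gives the probability of $E_t$.

The exceptional steps have total discounted weight at most $m\sum_{j\ge0}e^{-j}\le2m$. The displays before $t-T$ have weight at most $\min(1,N)\le\sqrt N$. Finally, $(1.3\sqrt{\ln\tau}+1)/\sqrt N\le0.95\,w_t(a)$ for large $\tau$. Adding the bonus gives both inequalities. ∎

We cut the epochs into at most $\Upsilon+1+n/\tau^2$ *pieces*, each of length at most $\tau^2$. Within one piece, $\alpha$ is constant, and $E_t$ holds for all $t\ge\tau$ with probability $1-O(\tau^{-1}\ln\tau)$. Any failure event of this probability contributes $O(\tau\ln\tau)$ steps in expectation.

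### A.2 Proof of Theorem 1

Fix a piece. It suffices to show that, with probability $1-O(\tau^{-1}\ln\tau)$, it contains $O(\tau\ln^2\tau)$ steps with an unstable list.

Let $P$ be a sequence of at most $K$ distinct items. A step is *regular* if its list begins with $P$. An interval $I$ of the piece is *$(P,m)$-settled* if its irregular steps form an $m$-sparse set. We write $I'$ for $I$ without its first $T$ steps. Whenever an interval below has fewer than $T+\tau$ steps, we discard it.

For $|P|<K$, the *leader* $\ell_t$ is the highest displayed item outside $P$. Put

$$V_t=U_t(\ell_t)=\max_{a\notin P}U_t(a),\qquad v(a)=\alpha(a)\prod_{b\in P}(1-\alpha(b))\quad(a\notin P).$$

The values $v(a)$ differ pairwise by at least $\kappa$. At a regular step, $q_t(\ell_t)=v(\ell_t)$, and $q_t(a)\le v(a)$ for all $a\notin P$.

#### Step 1: the leading index is almost monotone

**Lemma 3.** *For every $\eta>0$ there is a constant $A=A(\eta)\ge1$ such that the following holds with probability $1-O(\tau^{-1}\ln\tau)$. It holds simultaneously for all $P$ with $|P|<K$, all $m\in[\ln\tau,\tau]$, and all $(P,m)$-settled intervals $I$.*

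*Call $u\in I'$ an anchor if it is regular and $N_u(\ell_u)\ge Am$. The non-anchors in $I'$ form a $6LAm$-sparse set, and $V_u\in[0,2]$ at anchors. Any two anchors $s\le t\le s+2\tau$ satisfy*

$$V_t-V_s\ge\sum_{\text{anchors }u\in[s,t)}\frac{|v(\ell_u)-V_u|}{N_{u+1}(\ell_u)}-\eta .\tag{5}$$

*Proof.* Sparsity follows from (F1). Let $B\ge\max(16,4\epsilon)$ be a constant to be chosen. The implicit constants in this proof do not depend on $B$. Put

$$A=2B^{L+1},\qquad M_i=B^{L+2-i}\lceil m\rceil\quad(1\le i\le L+1).$$

Then $Am\ge M_1$, and every item with count at least $M_{L+1}$ has index at most $2$.

The difficulty is that a leader with a small count can fall quickly while it suppresses the clicks of other items. We therefore follow the maximum index over a growing set of items with large counts. Let $H_s=\{\ell_s\}$. For $u>s$, let $H_u=H_{u-1}\cup\{\ell_u\}$ if $N_u(\ell_u)\ge M_{|H_{u-1}|+1}$, and let $H_u=H_{u-1}$ otherwise.

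If $|H_u|=i$, every member joined with count at least $M_i$. Its count remains at least $M_i/16\ge M_{L+1}$ through step $s+2\tau$. Put $Z_u=\max_{a\in H_u}U_u(a)$, so that $Z_s=V_s$ and $Z_t\le V_t$. Call $u\in[s,t)$ *clean* if it is regular and $\ell_u\in H_u$. Every anchor is clean.

A step with $|H_u|=i$ that is not clean is either irregular or has $N_u(\ell_u)<M_{i+1}$. By (F1), there are $O(M_{i+1})$ such steps. By (F2), each lowers $Z$ by at most $32/M_i$. Summing over $i$, the total decrease is $O(1/B)$.

At a clean step, put $h_u=1/N_{u+1}(\ell_u)$. Then $Z_u=V_u$, and (F2) gives

$$Z_{u+1}-Z_u\ge h_u\big(v(\ell_u)-V_u\big)+h_u\xi_u(\ell_u).\tag{6}$$

At the $j$-th clean step led by a given item, $1/h_u\ge\max(M_{L+1},j/16)$. Hence the sums over clean steps satisfy

$$\sum h_u^2=O\big((Bm)^{-1}\big),\qquad\sum h_u^{3/2}=O\big((Bm)^{-1/2}\big).\tag{7}$$

Lemma 2 gives $V_u\le v(\ell_u)+O(mh_u+\sqrt{\beta h_u})$. By (7) and $\beta=O(m)$, replacing $v(\ell_u)-V_u$ by its absolute value changes the sum of (6) by $O(B^{-1/2})$.

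It remains to bound the noise. Fix $(P,\lceil m\rceil,s,t)$. Set $h_u=0$ at steps that are not clean, and at all steps if $N_s(\ell_s)<M_1$. These weights do not depend on $I$, are determined before the click at step $u$, and always satisfy (7). Hoeffding's supermartingale bound gives $\sum h_u\xi_u(\ell_u)\ge-O(\sqrt{\ln\tau/(Bm)})\ge-O(B^{-1/2})$ with probability at least $1-\tau^{-6}$. Take a union bound over the $O(\tau^4)$ choices.

The total error is $O(B^{-1/2})$, which is at most $\eta$ for large $B$. ∎

We use Lemma 3 for at most $2K$ constant values of $\eta$. From now on we assume its conclusions and the events $E_t$.

#### Step 2: the positions settle

**Lemma 4.** *For every $\theta\in(0,1)$ there is a $\theta'\in(0,1)$ with the following property. Let $|P|<K$ and let $I$ be $(P,\theta'\tau)$-settled. Then all but $O(\tau\ln\tau)$ steps of $I$ are covered by at most $L$ intervals, each of which is $((P,a),\theta\tau)$-settled for some $a$.*

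*Proof.* Let $\eta\le\kappa/96$ be a small constant, and put $\theta'=\theta/(12LA(\eta))$. The non-anchors are then $\theta\tau/2$-sparse. Choose anchors $s_1<s_2<\cdots$ with $\tau\le s_{j+1}-s_j\le2\tau$, so that the segments $[s_j,s_{j+1})$ cover all but $3\tau$ steps of $I'$. Put $x_j=V_{s_j}$.

By (5), every anchor $u$ in segment $j$ satisfies $x_j-\eta\le V_u\le x_{j+1}+\eta$. Since all counts are at most $\tau$, (5) also gives $\sum_u|v(\ell_u)-V_u|\le\tau(x_{j+1}-x_j+\eta)$, where the sum is over these anchors. The triangle inequality yields

$$\sum_u|v(\ell_u)-x_j|\le\tau\big(3(x_{j+1}-x_j)+5\eta\big).\tag{8}$$

Let $d(x)=\min_{a\notin P}|v(a)-x|$. The segment has at least $\tau/2$ anchors, so

$$x_{j+1}\ge\phi(x_j),\qquad\text{where }\phi(x)=x+d(x)/6-2\eta .$$

Consider the disjoint zones $[v(a)-24\eta,\,v(a)+24\eta]$. The function $\phi$ is increasing, because $d$ is 1-Lipschitz. It satisfies $\phi(x)\ge x+2\eta$ outside the zones and at their endpoints. So the sequence $(x_j)$ never crosses an endpoint downwards, and it visits each zone in at most one run of consecutive indices. Since $x_j\in[0,2]$, only $O(1/\eta)$ segments fail to have both ends in the same zone. We discard these segments.

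If both ends lie in the zone of $a$, then (8) is at most $149\eta\tau$. Each anchor whose leader is not $a$ contributes at least $\kappa/2$ to it. Any $\tau$ consecutive steps meet at most two segments. For small enough $\eta$, such anchors are therefore $\theta\tau/2$-sparse within the run. Adding the non-anchors proves the lemma. ∎

The piece is settled for the empty sequence, with no irregular steps. Apply Lemma 4 $K$ times, choosing the constants backwards. For any constant $\theta>0$, all but $O(\tau\ln\tau)$ steps are then covered by at most $L^K$ intervals, each $(\mathcal R,\theta\tau)$-settled for some full list $\mathcal R$.

#### Step 3: the exceptions become logarithmic

Define constants backwards, for $k=K,\dots,1$, by

$$\zeta_K=\frac12,\qquad\eta_k=\frac{\kappa\zeta_k}{36},\qquad\zeta_{k-1}=\frac{\zeta_k}{12LA(\eta_k)}.$$

Take $\theta=\eta_1/5$, so that $5\theta\le\eta_k\le\kappa/72$ for all $k$. Put $m_0=\ln\tau/\zeta_0$.

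Let $I$ be $(\mathcal R,m)$-settled with $m_0\le m\le\theta\tau$, and let $c_1,\dots,c_K$ be the click probabilities of $\mathcal R$. For $t\in I'$, summing the discounted weights and applying Lemma 2 gives

$$N_t(\mathcal R(k))\ge\tau/2,\qquad|U_t(\mathcal R(k))-c_k|\le5\theta,\qquad N_t(a)\le2m+1\ \text{ for }a\notin\mathcal R.\tag{9}$$

Some step of $I'$ displays $\mathcal R$, so $c_k\ge c_{k+1}-10\theta$. Assumption 1 gives $|c_k-c_{k+1}|\ge\kappa$. Hence

$$c_k\ge c_{k+1}+\kappa\qquad\text{for all }k<K.\tag{10}$$

Thus $\mathcal R$ satisfies (S1), and the indices of its items keep their relative order throughout $I'$.

We claim that removing $O(\tau\ln\tau)$ steps from the ends of $I$ leaves an $(\mathcal R,m/2)$-settled interval. Let $P_k$ consist of the first $k$ items of $\mathcal R$. We construct intervals $I'=J_0\supseteq J_1\supseteq\dots\supseteq J_K$ such that $J_k$ is $(P_k,\zeta_km)$-settled.

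Given $J_{k-1}$, let $J_k$ run from the first to the last step of $J'_{k-1}$ that displays $\mathcal R$. This removes at most $T+2m$ steps. Apply Lemma 3 to $J_{k-1}$, with $P_{k-1}$, $\zeta_{k-1}m$ and $\eta_k$. The non-anchors are $\zeta_km/2$-sparse.

By (9), every step that displays $\mathcal R$ is an anchor with $|V-c_k|\le\eta_k$. Any block of at most $\tau$ consecutive steps of $J_k$ lies between two such steps $s\le t\le s+2\tau$. By (5), every anchor $u\in[s,t)$ has $|V_u-c_k|\le2\eta_k$, and the sum in (5) is at most $3\eta_k$.

Suppose that such an anchor has $\ell_u\ne\mathcal R(k)$. Then $\ell_u\notin\mathcal R$, so $N_{u+1}(\ell_u)\le3m$ by (9). Since $v(\mathcal R(k))=c_k$, we also have $|v(\ell_u)-V_u|\ge\kappa/2$. The anchor therefore contributes at least $\kappa/(6m)$ to the sum. There are at most $18\eta_km/\kappa=\zeta_km/2$ such anchors, and $J_k$ is $(P_k,\zeta_km)$-settled. The case $k=K$ is the claim.

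Apply the claim $O(\ln\tau)$ times. After discarding $O(\tau\ln^2\tau)$ steps, each interval from Step 2 is $(\mathcal R,m_0)$-settled.

#### Step 4: long intervals have stable lists

Choose a constant $\delta>0$ with $8\delta(2m_0+1+\ln\tau)\le(\kappa/4)\ln\tau$. Divide the piece into fixed blocks $[t_0,t_1)$ of length $T+\tau$. Call a block *good* if, for all items $a$,

$$\max_{t_0\le u\le t_1}\Big|\sum_{s=t_0}^{u-1}\gamma^{t_1-1-s}\xi_s(a)\Big|\le\delta\big(N_{t_1}(a)+\ln\tau\big).$$

By Lemma 1 with $\lambda=8\delta$, a block is good with probability at least $1-2L\tau^{-8\delta^2}\ge1/2$, given the past. So, with probability at least $1-1/\tau$, every $\lceil2\log_2\tau\rceil$ consecutive blocks include a good one.

Let $I$ be $(\mathcal R,m_0)$-settled. Either $|I|=O(\tau\ln^2\tau)$, or $I'$ contains $[t_0,t_1]$ for a good block. We show that $\mathcal R$ satisfies (S2) in the second case.

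Suppose instead that some $a\notin\mathcal R$ has $\alpha(a)>\alpha(\mathcal R(K))$, and put $\mu=c_K+\kappa/2$. If $a$ is displayed at a step $u\in I'$ with $U_u(a)<\mu$, then by (9) and (10) the items above it are exactly $\mathcal R(1),\dots,\mathcal R(K-1)$. At such a step,

$$q_u(a)\ge c_K+\kappa>\mu .\tag{11}$$

Choose $t\in[t_1-\tau,t_1)$ with $\mathcal R_t=\mathcal R$. We drop the argument $a$ from the notation. Since $a$ is not displayed at step $t$, we have $U_t\le c_K+5\theta\le1$. Hence $N_t\ge\beta_t\ge\ln\tau$.

Let $s$ be the last step in $[t_0,t)$ with $U_s\ge\mu$, or let $s=t_0$ if there is none. In both cases,

$$\gamma^{t-s}(X_s-\mu N_s)\ge-\sqrt{\beta_tN_t}.$$

In the first case this follows from $X_s-\mu N_s\ge-\sqrt{\beta_sN_s}$ and $\gamma^{t-s}N_s\le N_t$. In the second, the left side is at least $-\gamma^T\tau\ge-1$.

Because the block is good and $\gamma^{t-t_1}\le4$, (9) gives

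$$\Big|\sum_{u=s}^{t-1}\gamma^{t-1-u}\xi_u\Big|\le8\delta(2m_0+1+\ln\tau)\le\frac\kappa4\ln\tau .$$

Inequality (11) applies at every display of $a$ in $(s,t)$, and $q_s-\mu\ge-1$. Therefore

$$X_t-\mu N_t\ge-\sqrt{\beta_tN_t}-1-\frac\kappa4\ln\tau .$$

Dividing by $N_t$ gives $U_t\ge c_K+\kappa/4-1/\ln\tau>c_K+5\theta$, a contradiction. So (S2) holds, and $\mathcal R$ is stable.

Each of the at most $L^K$ remaining intervals thus either has length $O(\tau\ln^2\tau)$, or displays a stable list at all but $m_0\tau=O(\tau\ln\tau)$ steps. Summing over the pieces proves Theorem 1. ∎

### A.3 Proof of Theorem 3

Fix a piece, assume the events $E_t$, and number the items so that $\alpha(1)>\dots>\alpha(L)$. Generate the random order by independent uniform labels in $[0,1]$. An item $a$ in a displayed set $S$ is then clicked with probability

$$q(a,S)=\alpha(a)\int_0^1\prod_{b\in S\setminus\{a\}}\big(1-x\alpha(b)\big)\,dx .$$

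This is the Shapley value of $a$ for the reward $r$, in the form given by Owen [1972]. We have $\sum_{a\in S}q(a,S)=r(S,\alpha)$, and

$$q(a,S)-q(b,S)=\big(\alpha(a)-\alpha(b)\big)\int_0^1\prod_{i\in S\setminus\{a,b\}}\big(1-x\alpha(i)\big)\,dx .$$

So, within a set, more attractive items have larger click probabilities.

For $j\le K$, put $\sigma_j=q(j,[K])$, so that $\sigma_1\ge\dots\ge\sigma_K$. The probability $q(j,S)$ decreases as the other items of $S$ become more attractive. Hence $q(j,S)\ge\sigma_j$ for every $K$-set $S$ containing $j$. By Lemma 2, after the first $T$ steps of the piece,

$$U_t(j)\ge\sigma_j\qquad\text{for all }j\le K.\tag{12}$$

Now let $j\le K$, let $[j-1]\subseteq S$, and suppose that the least attractive item $b$ of $S$ satisfies $b>K$. Then $r(S,\alpha)\le r^*(\alpha)-\kappa$, and so

$$(K-j+1)\,q(b,S)\le r(S,\alpha)-\sum_{i<j}q(i,S)\le\sum_{i=j}^K\sigma_i-\kappa\le(K-j+1)\sigma_j-\kappa .$$

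Consequently,

$$q(b,S)\le\sigma_j-\kappa/K.\tag{13}$$

Call a set of steps *rare* if it is $O(\ln\tau)$-sparse after the first $O(\tau\ln\tau)$ steps of the piece are removed. For $b>K$ and $0\le j\le K$, let $D_{b,j}$ be the set of steps at which $b$ is displayed and some item of $[j]$ is not. Then $D_{b,0}$ is empty, and $D_{b,K}$ contains every display of $b$.

We prove that every $D_{b,j}$ is rare. We take $b=L,L-1,\dots,K+1$ and, for each $b$, $j=1,\dots,K$. By induction, the set

$$D_{b,j-1}\cup\bigcup_{b'>b}D_{b',K}$$

is rare. At every display of $b$ outside this set, (13) applies. After another $T$ steps, Lemma 2 gives

$$U_t(b)\le\sigma_j-\frac\kappa K+\frac{O(\ln\tau)}{N_t(b)}+2\sqrt{\frac\beta{N_t(b)}} .$$

This is less than $\sigma_j$ once $N_t(b)$ exceeds a large constant times $\ln\tau$. By (12), all of $[j]$ is then displayed whenever $b$ is. The displays of $b$ with a smaller count are rare by (F1). Hence $D_{b,j}$ is rare.

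The induction has $K(L-K)$ stages, so all its constants are independent of $\tau$. A piece has at most $\tau^2$ steps, and therefore contains $O(\tau\ln\tau)$ displays of suboptimal items. Summing over the pieces proves Theorem 3. ∎
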